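# Stochastic approximation for streaming data with data-dependent mini-batch sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged stochastic gradient algorithms on an i.i.d. stream that is cut into mini-batches at points which may depend on the data, including future data. Let $n_t$ be the size of the $t$-th mini-batch and $N_t=n_1+\dots+n_t$, and suppose the stochastic gradients are $\kappa$-Hölder with $\kappa\in[0,1]$. We prove three results. i) With the learning rate $C_\gamma n_tN_t^{-\phi}$ and $(3-\kappa)/4<\phi<1$, Polyak-Ruppert averaging attains the Cramér-Rao bound simultaneously over all stable ways of cutting the stream, with the maximum over cuts inside the expectation. ii) The threshold $(3-\kappa)/4$ is sharp for every $\kappa<1$. For the median it equals $3/4$, although $\phi>1/2$ suffices when the cuts are stopping times. iii) With the learning rate $C_\gamma n_t^\beta t^{-\alpha}$ and $\beta<1$, the estimates obtainable by slightly moving the cuts asymptotically fill an explicit ellipsoid. If $n_t$ grows more slowly than $\sqrt t$, moving each cut by one observation destroys the rate $1/N_t$.

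## 1. Introduction

Streaming data usually reach a learning algorithm in mini-batches of varying size. Godichon-Baggioni, Werge and Wintenberger [12] analyzed the stochastic gradient method [18] in this setting, building on Bach and Moulines [2]. They showed that a size-weighted Polyak-Ruppert average [17, 19] attains the Cramér-Rao bound for sizes $n_t=\lceil C_\rho t^\rho\rceil$ and learning rates $C_\gamma n_t^\beta t^{-\alpha}$. They also proposed $(\alpha,\beta)=(2/3,1/3)$ as a choice that is insensitive to $\rho$.

In [12], and in its extension to dependent data [13], the sizes are deterministic. In practice, the data often decide where a mini-batch ends. A sensor may transmit its buffer after an unusual reading, and an adaptive sampling method enlarges a mini-batch until a test is passed [3, 4]. Some rules even look ahead. A packet may be closed because the next record would not fit, or a stored stream may be segmented after inspection. In all these cases the mini-batch gradient can be biased, although the stream itself is i.i.d.

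This leads to our question. *If no observation is altered, removed or reordered, how far can the averaged estimate be moved by choosing where the mini-batches end?*

**Contributions.** The answer depends on how the learning rate scales with $n_t$. With linear scaling and smooth losses, the choice of cuts has no first-order effect, even if it is made after seeing the whole stream. Up to logarithms, we recover the two main remainder rates of [12] for the worst of exponentially many batchings. For less regular losses a new remainder appears. We determine its order, and hence the exact range of learning rates for which efficiency survives. For the sublinear scalings of [12], we compute the asymptotic set of reachable estimates, including its constant, and the exact amount of freedom in the cuts that can be tolerated.

**Organization.** Section 2 states the assumptions and Section 3 defines the algorithms. Section 4 contains the results, which Section 5 specializes to two examples. Section 6 concludes. The proofs are in Appendix A, and the technical propositions they use are in Appendix B.

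## 2. Problem formulation

We minimize $F(\theta)=\mathbb E[f(\theta)]$ over a compact convex set $\Theta\subset\mathbb R^d$ whose interior contains the minimizer $\theta^*$. The stream $f_1,f_2,\dots$ consists of independent copies of $f$, and $\mathcal F_i=\sigma(f_1,\dots,f_i)$. We write $g$ and $g_i$ for the gradients of $f$ and $f_i$, or for a fixed measurable choice of subgradients. Define
$$\omega(\theta,\delta)=\sup\{\|g(\theta')-g(\theta)\|:\theta'\in\Theta,\ \|\theta'-\theta\|\le\delta\},$$
which we assume measurable.

**Assumption 1** (objective). On $\Theta$ we have $\mathbb E[g(\theta)]=\nabla F(\theta)$. With $H=\nabla^2F(\theta^*)$, there are $\mu>0$ and $C'_\nabla\ge0$ such that, for all $\theta\in\Theta$,
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad \|\nabla F(\theta)-H(\theta-\theta^*)\|\le C_\nabla'\|\theta-\theta^*\|^2 .$$

**Assumption 2** ($\kappa$-Hölder gradients). There are $\kappa\in[0,1]$ and a random variable $G$, with $\mathbb E[e^{cG}]<\infty$ for some $c>0$, such that $\|g(\theta)\|\le G$ and $\|g(\theta)-g(\theta')\|\le G\|\theta-\theta'\|^\kappa$ for all $\theta\ne\theta'$ in $\Theta$.

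**Assumption 3** (mean oscillation). There is $C_\nabla>0$ such that $\mathbb E[\omega(\theta,\delta)]\le C_\nabla\delta$ for all $\theta\in\Theta$ and $\delta>0$.

**Discussion of Assumptions 1 to 3.** Assumption 1 follows from the unbiasedness, quasi-strong convexity and Hessian conditions of [12]. It implies $H\succeq\mu I$. Assumption 2 permits unbounded gradients, and for $\kappa=0$ it permits discontinuous ones. Assumption 3 makes $\nabla F$ Lipschitz with constant $C_\nabla$. It is automatic when $\kappa=1$, and also for convex losses with smooth $F$ (Proposition 3). Unlike [12], we require regularity at every point of $\Theta$, and not only at $\theta^*$.

**Notation.** Let $\xi_i=g_i(\theta^*)$ and $\Sigma=\mathbb E[\xi_1\xi_1^\top]$, and assume $\Sigma\neq0$. Set $V=H^{-1}\Sigma H^{-1}$ and $\Lambda=\operatorname{Tr}V$. Our benchmark is
$$\hat\theta_N=\theta^*-\frac1N\sum_{i=1}^NH^{-1}\xi_i .$$
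It does not involve the mini-batches, and its mean squared error is the Cramér-Rao term $\Lambda/N$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The notation $\tilde{\mathcal O}$ hides powers of $\log N$, and constants may depend on $d$.

## 3. Streaming gradient algorithms with arbitrary cuts

A *batching* of the first $N$ observations is a sequence $\mathbf n=(n_1,\dots,n_T)$ of positive integers with sum $N$. Its *cuts* are $N_t=n_1+\dots+n_t$, and its mini-batches are the integer intervals $B_t=(N_{t-1},N_t]$. Starting from a fixed $\theta_0\in\Theta$, the projected streaming gradient algorithm of [12] and its average are
$$\textbf{(PSSG)}\quad\theta_t=\mathcal P_\Theta\Big(\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i\in B_t}g_i(\theta_{t-1})\Big),\qquad\textbf{(APSSG)}\quad\bar\theta^{\mathbf n}=\frac1N\sum_{t=1}^Tn_t\theta_{t-1}.$$
Here $\mathcal P_\Theta$ is the Euclidean projection. We denote the last iterate by $\theta^{\mathbf n}$.

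A random batching is *non-anticipating* if, for each $i$, the event that $i$ is a cut belongs to $\mathcal F_i$. The size of a mini-batch may then depend on its own contents. We call APSSG *uniformly efficient* over a sequence of classes of batchings if
$$N\,\mathbb E\Big[\max_{\mathbf n}\|\bar\theta^{\mathbf n}-\theta^*\|^2\Big]\longrightarrow\Lambda .$$
Since the maximum is inside the expectation, this covers every rule for choosing $\mathbf n$ in the class, anticipating or not.

## 4. Convergence analysis

### 4.1 Linear scaling

We first consider
$$\gamma_t=C_\gamma\,n_t\,N_t^{-\phi},\qquad C_\gamma>0,\quad\phi\in(1/2,1).\tag{1}$$
Let $\gamma_*=\min\{1,\mu/C_\nabla^2\}$, and fix any $A\ge1$ with $C_\gamma A^{-\phi}\le\gamma_*$. Let $\mathcal A_N$ be the set of *stable* batchings of $N$ observations, namely those for which $\gamma_t\le\gamma_*$ whenever $N_t\ge A$. The sizes may thus jump freely between $1$ and a constant times $N_t^\phi$. The number of mini-batches is free as well.

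**Theorem 1** (PSSG/APSSG under arbitrary cuts). *Suppose Assumptions 1 to 3 hold and the learning rate is (1). Then*
$$\mathbb E\Big[\max_{\mathbf n\in\mathcal A_N}\|\theta^{\mathbf n}-\theta^*\|^2\Big]=\tilde{\mathcal O}(N^{-\phi}),\tag{2}$$
$$\Big\|\max_{\mathbf n\in\mathcal A_N}\|\bar\theta^{\mathbf n}-\hat\theta_N\|\Big\|_{L^2}=\tilde{\mathcal O}\big(N^{-(1-\phi/2)}+N^{-2\phi/(3-\kappa)}\big).\tag{3}$$
*In particular, APSSG is uniformly efficient over $\mathcal A_N$ if $\phi>(3-\kappa)/4$. Moreover, uniformly over non-anticipating batchings with values in $\mathcal A_N$,*
$$\|\bar\theta^{\mathbf n}-\hat\theta_N\|_{L^2}=\tilde{\mathcal O}\big(N^{-(1-\phi/2)}+N^{-\phi}+N^{-1/2-(1+\kappa)\phi/4}\big).\tag{4}$$
*Such batchings therefore attain the Cramér-Rao bound for all $\phi\in(1/2,1)$ and $\kappa\in[0,1]$.*

**Sketch of proof.** For anticipating cuts the gradient noise is not a martingale, and $\mathcal A_N$ is too large for a union bound. We instead control the noise over all intervals of observations and all parameter values, which takes only polynomially many events. The rest is deterministic. With $\eta=N^{-\phi}$, we show that the late iterates move by $\tilde{\mathcal O}(\eta\sqrt L)$ over any $L$ observations. A multiscale argument then shows that no path of this regularity can collect a bias above $\tilde{\mathcal O}(\eta^{2/(3-\kappa)})$ per observation.

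**Related work.** The bias of an average stopped according to its own terms is classical [6]. Jastrzębski [16] emphasizes it as an obstacle for adaptive sampling, and avoids it by fixing each size before the mini-batch is drawn. Shen and Li [20] also study such predictable sizes, for quadratics with additive noise. Their minimax lower bound controls all consecutive partitions at once, by letting the dimension grow. We know of no earlier efficiency result that is uniform over data-dependent cuts.

Scaling the learning rate linearly in $n_t$ is a familiar rule in large-batch training [14]. The closest analogues of our question concern Euler schemes for stochastic differential equations. Gaines and Lyons [11] showed that anticipating step selection can destroy convergence, while Davie's path-by-path method [8] accommodates anticipating partitions when the noise is additive. Our multiscale estimate is a discrete version of the sewing argument [9, 15], used for averaged fields as in [5].

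**Choice of the exponent.** For $\kappa=1$, the rates in (3) are those of the two main remainders in [12, Corollary 4], and they balance at $\phi=2/3$. In general they balance at $\phi_\kappa=2(3-\kappa)/(7-\kappa)$, which equals $6/7$ for $\kappa=0$. Whenever $\phi>(3-\kappa)/4$, (3) also gives $\sqrt N(\bar\theta^{\mathbf n}-\theta^*)\Rightarrow\mathcal N(0,V)$ for every selection rule.

### 4.2 Sharpness of the threshold

Let $\Psi_0(x)=\lfloor x\rfloor$. For $\kappa\in(0,1)$, let $\Psi_\kappa$ be the Cantor function of the symmetric Cantor set in $[0,1]$ with ratio $2^{-1/\kappa}$, extended by $\Psi_\kappa(x+1)=\Psi_\kappa(x)+1$. With $U$ uniform on $[0,1)$ and $\Theta=[-1/2,1/2]$, consider the convex loss with (sub)gradient
$$g(\theta)=\Psi_\kappa(\theta+\tfrac12+U)-\tfrac12-\int_0^1\Psi_\kappa(x)\,dx.\tag{5}$$
Then $\nabla F(\theta)=\theta$ and $\theta^*=0$. For $\kappa=0$, this is the median loss $|\theta-X|/2$ of the uniform variable $X=1/2-U$.

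**Theorem 2** (lower bound). *Let $\kappa\in[0,1)$. The loss (5) satisfies Assumptions 1 to 3. For the learning rate (1) with $\phi\in(1/2,\phi_\kappa)$, there is $c>0$ such that, with probability tending to one,*
$$\max_{\mathbf n\in\mathcal A_N}\bar\theta^{\mathbf n}\ge\hat\theta_N+cN^{-2\phi/(3-\kappa)}\quad\text{and}\quad\min_{\mathbf n\in\mathcal A_N}\bar\theta^{\mathbf n}\le\hat\theta_N-cN^{-2\phi/(3-\kappa)}.\tag{6}$$
*Consequently, for this loss and $\phi\in(1/2,1)$, APSSG is uniformly efficient over $\mathcal A_N$ if and only if $\phi>(3-\kappa)/4$.*

**The cost of looking ahead.** The second term of (3) is therefore exact, up to logarithms, whenever it dominates the first. The rule behind (6) inspects one block of the stream at a time and decides only whether to split it in half. By (4), this look-ahead is essential to the loss of efficiency.

### 4.3 Sublinear scaling

We now take the learning rates of [12],
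$$\gamma_t=C_\gamma n_t^\beta t^{-\alpha},\qquad\beta\in[0,1],\quad\alpha-\beta\rho\in(1/2,1),\tag{7}$$
with nominal sizes $n_t^\circ=\lceil C_\rho t^\rho\rceil$, $\rho\in(0,1)$, and nominal cuts $N_t^\circ$. As in [12], put $\phi=((1-\beta)\rho+\alpha)/(1+\rho)$, which lies in $(1/2,1)$.

We let the $t$-th cut move by at most $m_t$ observations. Here $m_0=0$, and the integers $m_t\ge0$ satisfy $m_{t-1}+m_t<n_t^\circ$ and $m_t\asymp t^\nu$ for large $t$, with $0\le\nu<\rho$. Let $\mathcal S_T$ be the set of batchings of $N=N_T^\circ$ observations with cuts
$$N_t=N_t^\circ+s_t,\qquad|s_t|\le m_t,\qquad s_0=s_T=0 .$$
Define
$$R_T=\frac{2(1-\beta)}{\sqrt{\pi N}}\sum_{t<T}\frac{m_t}{\sqrt{n_t^\circ}}\ \asymp\ (1-\beta)\,T^{1/2+\nu-\rho}.$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and $d_{\mathrm H}$ the Hausdorff distance.

**Theorem 3** (reachable estimates). *Suppose Assumptions 1 to 3 hold, the learning rate is (7), and $\phi>(3-\kappa)/4$. As $T\to\infty$,*
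$$\Big\|d_{\mathrm H}\Big(\big\{\sqrt N(\bar\theta^{\mathbf n}-\hat\theta_N):\mathbf n\in\mathcal S_T\big\},\ R_TV^{1/2}\mathbb B\Big)\Big\|_{L^2}=o(1+R_T).\tag{8}$$
*Furthermore, there is a non-anticipating batching in $\mathcal S_T$ for which*
$$N\,\mathbb E\|\bar\theta^{\mathbf n}-\theta^*\|^2=\Lambda+\tfrac12\lambda_{\max}(V)R_T^2+o(1+R_T^2).\tag{9}$$
*Hence APSSG is uniformly efficient over $\mathcal S_T$ if and only if $\beta=1$ or $\nu<\rho-1/2$.*

**Moving each cut by one observation.** When $\beta<1$, an observation has more weight in a short mini-batch than in a long one. Shortening the mini-batches whose noise points in a chosen direction therefore creates a bias. Take $\nu=0$, which allows $m_t=1$ for large $t$. For $\rho<1/2$, the mean squared error in (9) is of order $N^{-3\rho/(1+\rho)}$. For $\rho=1/2$, the rate $1/N$ survives but the Cramér-Rao constant does not. This does not conflict with [12], where the sizes are deterministic.

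## 5. Examples

### 5.1 Linear regression

Least squares with Gaussian noise and nondegenerate Gaussian features satisfies our assumptions with $\kappa=1$. With the rate (1), APSSG is thus uniformly efficient for every $\phi\in(1/2,1)$.

In contrast, the choice $(\alpha,\beta)=(2/3,1/3)$ satisfies (7) exactly when $\rho<1/2$. Throughout that range, a non-anticipating shift of each cut by one observation makes it lose the rate $1/N$. The choice $\gamma_t=C_\gamma n_tN_t^{-2/3}$ has the same exponent $\phi=2/3$, does not involve $\rho$ either, and is unaffected to first order by such shifts.

### 5.2 Medians

Quantile estimation with a positive Lipschitz density on a neighborhood of $\Theta$ satisfies the assumptions with $\kappa=0$. So does the geometric median of a nondegenerate Gaussian vector. For both, any $\phi\in(3/4,1)$ in (1) gives uniform efficiency.

For the median of a uniform variable and $\phi=2/3$, Theorems 1 and 2 give
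$$\mathbb E\Big[\max_{\mathbf n\in\mathcal A_N}|\bar\theta^{\mathbf n}-\theta^*|^2\Big]=N^{-8/9+o(1)}.$$
Every stable non-anticipating batching has mean squared error $(\Lambda+o(1))/N$.

## 6. Conclusions

With a linearly scaled learning rate, Polyak-Ruppert averaging remains efficient under every stable choice of cuts when $\phi>(3-\kappa)/4$, and this condition cannot be improved over the class of $\kappa$-Hölder gradients with $\kappa<1$. With sublinear scaling, small data-dependent shifts of the cuts move the estimate across an explicit ellipsoid.

**Future perspectives.** Our results are for a fixed dimension, a compact parameter set and gradients with an exponential moment. We have not optimized the logarithms in (3). The threshold is sharp for each Hölder class, but a particular loss may admit a smaller one. The geometric median in dimension at least two is a natural case to examine.

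## References

1. Z. Artstein and R. A. Vitale. A strong law of large numbers for random compact sets. *Ann. Probab.*, 1975.
2. F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
3. R. Bollapragada, R. Byrd and J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.*, 2018.
4. R. Byrd, G. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
5. R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, 2016.
6. Y. S. Chow and H. Robbins. On optimal stopping rules for $S_n/n$. *Illinois J. Math.*, 1965.
7. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
8. A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.
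9. D. Feyel and A. de La Pradelle. Curvilinear integrals along enriched paths. *Electron. J. Probab.*, 2006.
10. R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory*. Cambridge University Press, second edition, 2014.
11. J. G. Gaines and T. J. Lyons. Variable step size control in the numerical solution of stochastic differential equations. *SIAM J. Appl. Math.*, 1997.
12. A. Godichon-Baggioni, N. Werge and O. Wintenberger. Non-asymptotic analysis of stochastic approximation algorithms for streaming data. *ESAIM Probab. Stat.*, 2023. arXiv:2109.07117.
13. A. Godichon-Baggioni, N. Werge and O. Wintenberger. Learning from time-dependent streaming data with online stochastic algorithms. *Trans. Mach. Learn. Res.*, 2023. arXiv:2205.12549.
14. P. Goyal et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677, 2017.
15. M. Gubinelli. Controlling rough paths. *J. Funct. Anal.*, 2004.
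16. B. Jastrzębski. A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818, 2026.
17. B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
18. H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
19. D. Ruppert. Efficient estimations from a slowly convergent Robbins-Monro process. Technical report, Cornell University, 1988.
20. J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

## Appendix A. Proofs

Throughout, $N$ is large and $q=2/(3-\kappa)\in[2/3,1]$. Note that $q\le(3+\kappa)/4$, because $9-\kappa^2\ge8$.

We write $X\lesssim Y$ for $X\le C(\log N)^CY$. The symbols $\mathcal O$ and $\asymp$ hide no logarithms. All implicit constants are deterministic and depend only on the problem and the fixed parameters, never on the batching. Put
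$$Z_i(\theta)=g_i(\theta)-\nabla F(\theta),\qquad Z_I=\sum_{i\in I}Z_i,\qquad\zeta_t=Z_{B_t}(\theta_{t-1}),\qquad S_t=Z_{B_t}(\theta^*)=\sum_{i\in B_t}\xi_i .$$
By *Abel summation* we mean the following bound for nonnegative monotone weights $c_t$:
$$\Big\|\sum_{t=u+1}^vc_ta_t\Big\|\le2\max_tc_t\ \max_{u<k\le v}\Big\|\sum_{t=u+1}^ka_t\Big\|.$$

Let $\mathcal E_N$ be the event of Proposition 1. Every error term whose $L^2$ norm we estimate is at most $C(N+\sum_{i\le N}G_i)$, uniformly in the batching. By Hölder's inequality, the complement of $\mathcal E_N$ contributes $\mathcal O(N^{-3/2})$ to that norm. We omit this contribution below.

### A.1 Pathwise estimates

We treat (1) and (7) together. Fix $\phi\in(1/2,1)$, $b\in(0,\phi/2]$ and constants $C_\gamma,A$. A *run* is a batching of $N$ observations with positive learning rates
$$\gamma_t=n_t\eta_t(1+\varepsilon_t),\qquad\eta_t=C_\gamma N_t^{-\phi},\qquad|\varepsilon_t|\le A\sqrt{n_t}\,N_t^{-b},$$
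such that $\gamma_t\le\gamma_*$ and $|\varepsilon_t|\le1/2$ whenever $N_t\ge A$. In every run, $\varepsilon_t=\mathcal O(1)$ and $n_t=\mathcal O(N_t^\phi)$.

**Lemma 1.** *On $\mathcal E_N$, the following holds for all runs and all $M\in[N^{1-\phi},N]$. Put $\eta=M^{-\phi}$ and $r=M^{-b}$. If $M/4\le N_u\le N_v\le M$, then*
$$\|\theta_u-\theta^*\|\lesssim r,\qquad\|\theta_v-\theta_u\|\lesssim r\sqrt{\eta(N_v-N_u)},$$
*and the projection is inactive at steps $u+1,\dots,v$.*

*Proof.* For $j=0,1,2$, let $W_j=\{t:2^{j-4}M\le N_t\le M\}$. Let $r_0=1$, $r_1=r^{2/3}$ and $r_2=r$. Since $\sqrt\eta\le r\le1$,
$$\sqrt\eta\le r\le r_{j+1}\quad\text{and}\quad(r_j\sqrt\eta)^{2/3}\le r_{j+1}\qquad(j=0,1).\tag{10}$$
On $W_0$, the weights $w_t=\gamma_t/n_t$ satisfy $w_t\asymp\eta$, and $\eta n_t=\mathcal O(1)$. Writing $L=N_v-N_u$, we prove by induction on $j$ that
$$\|\theta_u-\theta^*\|\lesssim r_j,\qquad\|\theta_v-\theta_u\|\lesssim r_j\sqrt{\eta L}\qquad(u\le v\text{ in }W_j).\tag{11}$$
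For $j=0$, the set $\Theta$ is bounded and $\|g_i\|\lesssim1$ by (20). Hence $\|\theta_v-\theta_u\|\lesssim\min\{1,\eta L\}\le\sqrt{\eta L}$. Now assume (11) for some $j\in\{0,1\}$.

*Step 1: sums of the noise.* Let $u<v$ in $W_j$ with $\eta L=\mathcal O(1)$. Proposition 2 applies with $a=C(\log N)^Cr_j\sqrt\eta$, which lies in $[1/N,1]$. Together with (20) and $q\ge2/3$, it gives
$$\Big\|\sum_{t=u+1}^v\zeta_t\Big\|\lesssim\sqrt L+(r_j\sqrt\eta)^{2/3}L .$$
We insert the monotone weights $\eta_t$ by Abel summation. Also, (20) gives $\sum_{t=u+1}^v\eta_t|\varepsilon_t|\|\zeta_t\|\lesssim\eta rL$. By (10),
$$\Big\|\sum_{t=u+1}^vw_t\zeta_t\Big\|\lesssim r_{j+1}\sqrt{\eta L}.\tag{12}$$

*Step 2: filtering the noise.* Let $u_0=\min W_j$ and $y_{u_0}=0$. For later $t\in W_j$, let $y_t=(1-\gamma_t)y_{t-1}-w_t\zeta_t$. Since $\gamma_t\le1$, we can divide these steps into consecutive groups on which $\sum\gamma_t\in[1,2]$, except that the last sum may be smaller. Each group has $\eta L=\mathcal O(1)$. Within a group that starts after step $u$,
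$$y_v=\prod_{k=u+1}^v(1-\gamma_k)\,y_u-\sum_{t=u+1}^v\prod_{k=t+1}^v(1-\gamma_k)\,w_t\zeta_t .$$
The last sum is $\lesssim r_{j+1}$ in norm, by (12) and Abel summation. Over a complete group, the factor multiplying $y_u$ is at most $e^{-1}$. Summing a geometric series gives $\max_{t\in W_j}\|y_t\|\lesssim r_{j+1}$. Since $r_{j+1}$ is at most a fixed negative power of $N$, it follows that $\theta^*+y_t\in\Theta$.

*Step 3: contraction.* Let $z_t=\theta_t-\theta^*-y_t$. The projection is nonexpansive and fixes $\theta^*+y_t$, so
$$\|z_t\|\le\|z_{t-1}-\gamma_t(\nabla F(\theta_{t-1})-y_{t-1})\| .$$
Write $x=\theta_{t-1}-\theta^*$ and $y=y_{t-1}$, so that $z_{t-1}=x-y$. We expand the square and use Assumption 1, $\|\nabla F(\theta_{t-1})\|\le C_\nabla\|x\|$ and $\gamma_t\le\gamma_*$. This gives
$$\|z_t\|^2\le\|z_{t-1}\|^2-\mu\gamma_t\|x\|^2+C\gamma_t(\|x\|\|y\|+\|y\|^2)\le\Big(1-\frac{\mu\gamma_t}4\Big)\|z_{t-1}\|^2+C'\gamma_t\|y\|^2 .$$
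The second step uses Young's inequality and $\|x\|^2\ge\|z_{t-1}\|^2/2-\|y\|^2$. Note that $\mu\gamma_t\le1$, since $\mu\le C_\nabla$.

We have $N_{u_0}\le2^{j-4}M+\mathcal O(M^\phi)$. Hence $\sum_{k=u_0+1}^t\gamma_k\ge cM^{1-\phi}$ for $t\in W_{j+1}$. For such $t$, iterating the last display yields
$$\|z_t\|^2\le Ce^{-c'M^{1-\phi}}+C\max_{k\in W_j}\|y_k\|^2\lesssim r_{j+1}^2 .$$
This proves the first bound in (11) for $j+1$.

*Step 4: increments.* Suppose $t-1,t\in W_{j+1}$. By Step 3 and (12), the point projected at step $t$ is at distance $\lesssim r_{j+1}$ from $\theta^*$, so it lies in $\Theta$. Thus, for $u<v$ in $W_{j+1}$,
$$\theta_v-\theta_u=-\sum_{t=u+1}^v\big(\gamma_t\nabla F(\theta_{t-1})+w_t\zeta_t\big).$$
If $\eta L\le1$, its norm is $\lesssim r_{j+1}(\eta L+\sqrt{\eta L})$, as required. If $\eta L>1$, the second bound in (11) follows from the first. This completes the induction, and the case $j=2$ is the lemma. ∎

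**Lemma 2.** *Let $J=\sum_{t=1}^T(\zeta_t-S_t)$. On $\mathcal E_N$, every run satisfies*
$$\Big\|NH(\bar\theta^{\mathbf n}-\hat\theta_N)+\sum_{t=1}^T\varepsilon_tS_t+J\Big\|\lesssim N^{\phi-b}+N^{1-2b}+\sum_{t=1}^T|\varepsilon_t|(n_tN_t^{-b}+1),\tag{13}$$
$$\|J\|\lesssim N^{1-2qb}.\tag{14}$$

*Proof.* The vector in (13) is the sum over $t$ of
$$E_t=n_tH(\theta_{t-1}-\theta^*)+\zeta_t+\varepsilon_tS_t .$$
Set $v_0=T$. As long as $N_{v_k}\ge N^{1-\phi}$, set $v_{k+1}=\max\{t:N_t\le N_{v_k}/2\}$. This splits the steps into $\mathcal O(\log N)$ stretches $(v_{k+1},v_k]$ and an initial part with fewer than $N^{1-\phi}$ observations. By (20), the initial part contributes $\lesssim N^{1-\phi}$ to both $\sum E_t$ and $J$. This is acceptable, because $N^{1-\phi}\le N^{1-2b}\le N^{1-2qb}$.

Consider a stretch $(u,v]$ and put $M=N_v$. Since $N_u\ge M/2-\mathcal O(M^\phi)\ge M/4$, Lemma 1 applies. The projection is inactive, so
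$$E_t=\frac{\theta_{t-1}-\theta_t}{\eta_t}-n_t\big[\nabla F(\theta_{t-1})-H(\theta_{t-1}-\theta^*)\big]-\varepsilon_t\sum_{i\in B_t}\big(g_i(\theta_{t-1})-\xi_i\big).$$
Summed over the stretch, the first term is $\lesssim r/\eta=M^{\phi-b}$ by Abel summation. The second sums to $\lesssim Mr^2=M^{1-2b}$ by Assumption 1. For each $t$, the third is $\lesssim|\varepsilon_t|(n_tr+1)$ by (22), and $r\le N_t^{-b}$. Summing over the stretches proves (13).

For (14), let $I=(N_u,N_v]$. Proposition 2 compares $\sum_{t=u+1}^v\zeta_t$ with $Z_I(\theta_u)$, and (21) compares $Z_I(\theta_u)$ with $Z_I(\theta^*)$. Therefore
$$\Big\|\sum_{t=u+1}^v(\zeta_t-S_t)\Big\|\lesssim M(r\sqrt\eta)^q+\sqrt{Mr^{1+\kappa}}+1\lesssim Mr^{2q}.$$
The last step uses $\sqrt\eta\le r$, $Mr^2\ge1$ and $(3+\kappa)/2\ge2q$. Summing over the stretches proves (14). ∎

### A.2 Proof of Theorem 1

Every $\mathbf n\in\mathcal A_N$ gives a run with $\varepsilon_t=0$ and $b=\phi/2$. Lemma 1 with $M=N$ gives (2). Lemma 2 gives (3), since $q\le1$.

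For (4), call $x_i$ a *predictable query point* if it is $\mathcal F_{i-1}$-measurable and, on each outcome, equals the point at which some batching in $\mathcal A_N$ evaluates $g_i$. If $i\ge2N^{1-\phi}$ and $i\in B_t$, then $N_{t-1}\ge N_t/2\ge i/2$. Lemma 1 with $M=N_{t-1}$ therefore gives $\|x_i-\theta^*\|\lesssim i^{-\phi/2}$ on $\mathcal E_N$. The vectors $Z_i(x_i)-\xi_i$ are martingale differences, and by (23),
$$\sum_{i\le N}\mathbb E\|Z_i(x_i)-\xi_i\|^2\lesssim N^{1-\phi}+\sum_{i\le N}i^{-(1+\kappa)\phi/2}\lesssim N^{1-(1+\kappa)\phi/2}.\tag{15}$$
For a non-anticipating batching, the points actually queried are predictable. So (15) bounds $\mathbb E\|J\|^2$, and (13) gives (4). ∎

### A.3 Proof of Theorem 2

*The assumptions.* Since $\mathbb E\Psi_\kappa(x+U)=x+\int_0^1\Psi_\kappa$, Assumption 1 holds with $H=\mu=1$. Since $\Psi_\kappa$ is nondecreasing, the same identity gives Assumption 3 with $C_\nabla=2$. The gradient is bounded, and $\Sigma>0$ because $g(0)$ is not almost surely constant.

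Let $\kappa>0$. At level $m$ of the Cantor construction, each period contains $2^m$ intervals of length $2^{-m/\kappa}$. The function $\Psi_\kappa$ increases by $2^{-m}$ on each of them and is constant between them. Choosing $m$ with $2^{-m/\kappa}\asymp|\theta-\theta'|$ proves Assumption 2, and also
$$\mathbb P\big(g(\theta)\ne g(\theta')\big)\le C_0|\theta-\theta'|^{1-\kappa}.\tag{16}$$
For $\kappa=0$, both statements are immediate.

*The batching.* Fix a large integer $k_0$, and define
$$\delta_j=k_j^{-q\phi},\qquad\ell_j=\lceil\delta_j^{\kappa-1}\rceil,\qquad k_{j+1}=k_j+2\ell_j .$$
Then $\ell_j\to\infty$, $\ell_j=\mathcal O(k_j^{2\phi/3})$ and $k_j^{-\phi}\sqrt{\ell_j}\sim\delta_j$. Each block $(k_j,k_{j+1}]$ with $k_{j+1}\le N$ will be either one mini-batch, or two mini-batches given by its first half $I_j$ and its second half $I_j'$. All other observations form mini-batches of size one. For $k_0$ large, every such batching belongs to $\mathcal A_N$.

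Let $p_j$ be the iterate at the cut $k_j$. Let $p_j'$ be the iterate obtained from it by processing $I_j$ as one mini-batch. Put
$$D_j=Z_{I_j'}(p_j')-Z_{I_j'}(p_j).$$
Fix a sign $\chi\in\{-1,1\}$, and split block $j$ exactly when $\chi D_j>0$. Then
$$J=\sum_{i\le N}\big(Z_i(x_i)-\xi_i\big)+\chi\sum_j(\chi D_j)^+ ,$$
where $x_i=p_j$ in block $j$, and $x_i$ is the actual query point outside the blocks.

The $x_i$ are predictable query points, and so is $p_j'$ for $i\in I_j'$. By (15), both the second moment of the first sum and $\sum_j\mathbb ED_j^2$ are $\lesssim N^{1-(1+\kappa)\phi/2}$. Moreover $q\phi\le(3+\kappa)\phi/4<1/2+(1+\kappa)\phi/4$. Centering the terms $(\chi D_j)^+$ into martingale differences therefore gives
$$J=\chi\sum_j\mathbb E\big[(\chi D_j)^+\mid\mathcal F_{k_j}\big]+o_{\mathbb P}(N^{1-q\phi}).\tag{17}$$

*The gain in one block.* Given $\mathcal F_{k_j+\ell_j}$, the variable $D_j$ is centered, so the conditional mean of $(\chi D_j)^+$ is half that of $|D_j|$. If $g_i(p_j')=g_i(p_j)$ for all $i\in I_j'$, then $|D_j|=\ell_j|p_j'-p_j|$. By (16), a union bound and $\ell_j\delta_j^{1-\kappa}\le2$,
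$$\mathbb E\big[(\chi D_j)^+\mid\mathcal F_{k_j+\ell_j}\big]\ge\frac{\ell_j\delta_j}2\,h\Big(\frac{|p_j'-p_j|}{\delta_j}\Big),\qquad h(x)=x(1-2C_0x^{1-\kappa})^+ .$$
The function $h$ is bounded, continuous and positive on some interval $(0,c)$.

Given $p_j=p$, we have
$$p_j'=\mathcal P_\Theta\big(p-C_\gamma(k_j+\ell_j)^{-\phi}(\ell_jp+Z_{I_j}(p))\big).$$
Consider any deterministic sequence of values $p$ with $|p|\le k_j^{-2\phi/5}$. Along it, $\sqrt{\ell_j}\,p\to0$. The summands of $Z_{I_j}(p)$ are bounded and their variance tends to $\Sigma$, so $Z_{I_j}(p)/\sqrt{\ell_j}\Rightarrow\mathcal N(0,\Sigma)$. The projection is inactive with probability tending to one. Hence $(p_j'-p)/\delta_j\Rightarrow\mathcal N(0,C_\gamma^2\Sigma)$. Since the sequence was arbitrary, there is $c>0$ such that, for all large $j$,
$$\mathbb E\big[(\chi D_j)^+\mid\mathcal F_{k_j}\big]\ge c\,\ell_j\delta_j\,\mathbf 1\{|p_j|\le k_j^{-2\phi/5}\}.$$

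*Conclusion.* On $\mathcal E_N$, Lemma 1 shows that the indicator equals one whenever $N/2\le k_j\le N$. The sum in (17) is then at least $c'N^{1-q\phi}$. By (13),
$$|N(\bar\theta^{\mathbf n}-\hat\theta_N)+J|\lesssim N^{\phi/2}+N^{1-\phi}.$$
This error is $o(N^{1-q\phi})$, because $\phi<\phi_\kappa$ and $q<1$. The two choices of $\chi$ give (6).

On the event (6), $\max_{\mathbf n}|\bar\theta^{\mathbf n}|^2\ge\hat\theta_N^2+c^2N^{-2q\phi}$. If $\phi\le(3-\kappa)/4$, then $\phi<\phi_\kappa$ and $2q\phi\le1$. Since $N\hat\theta_N^2$ is uniformly integrable, it follows that $\liminf N\,\mathbb E\max_{\mathbf n}|\bar\theta^{\mathbf n}|^2\ge\Lambda+c^2$. If $\phi>(3-\kappa)/4$, Theorem 1 gives uniform efficiency. ∎

### A.4 Proof of Theorem 3

Let $\tau=\rho-\nu\in(0,1)$ and $b_0=(\tau+\rho/2)/(1+\rho)$, and put
$$Q=\sum_{t<T}\frac{m_t}{\sqrt{n_t^\circ}}\asymp\sum_{t<T}t^{\rho/2-\tau}\asymp N^{1-b_0}.$$
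Call a term *negligible* if the maximum of its norm over $\mathcal S_T$ is $o(\sqrt N+Q)$ in $L^2$. Any term that is $\lesssim\sum_{t\le T}t^{\rho/2-\tau-c}$ on $\mathcal E_N$, for some $c>0$, is negligible.

*Step 1: reduction to a linear expression in the shifts.* We have $N_t^\circ=C_\rho t^{1+\rho}(1+\mathcal O(t^{-\rho}))/(1+\rho)$. So there are a constant $C_\gamma'>0$ and deterministic numbers $\varepsilon_t^\circ=\mathcal O(t^{-\rho})$ with
$$C_\gamma(n_t^\circ)^{\beta-1}t^{-\alpha}=C_\gamma'(N_t^\circ)^{-\phi}(1+\varepsilon_t^\circ).$$
For $\mathbf n\in\mathcal S_T$, it follows that $\gamma_t=C_\gamma'n_tN_t^{-\phi}(1+\varepsilon_t)$, where
$$1+\varepsilon_t=(1+\varepsilon_t^\circ)(n_t/n_t^\circ)^{\beta-1}(N_t/N_t^\circ)^\phi .$$
Since $n_t/n_t^\circ=1+\mathcal O(t^{-\tau})$ and $N_t/N_t^\circ=1+\mathcal O(t^{-1-\tau})$, Taylor expansion gives
$$\varepsilon_t=\varepsilon_t^\circ-(1-\beta)\frac{s_t-s_{t-1}}{n_t^\circ}+\mathcal O(t^{-2\tau})=\mathcal O(t^{-\tau}).\tag{18}$$
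Also $\gamma_t\to0$ uniformly. Thus every $\mathbf n\in\mathcal S_T$ gives a run with constant $C'_\gamma$, exponent $b=\min\{b_0,\phi/2\}$ and a common $A$.

We check that the right-hand sides of (13) and (14) are negligible.

- If $b=\phi/2$, the exponents $\phi-b$, $1-2b$ and $1-2qb$ are below $1/2$, because $q\phi>1/2$.
- If $b=b_0$, these exponents are below $1-b_0$, because $\phi<1$ and $2q>1$.
- In both cases $(1+\rho)b>\rho/2$. Hence $|\varepsilon_t|(n_tN_t^{-b}+1)=\mathcal O(t^{\rho/2-\tau-c})$ for some $c>0$.

So $N(\bar\theta^{\mathbf n}-\hat\theta_N)=-H^{-1}\sum_t\varepsilon_tS_t$, up to a negligible term.

Let $S_t^\circ$ be the sum of the $\xi_i$ over the $t$-th nominal mini-batch. By (20), $\|S_t-S_t^\circ\|\lesssim t^{\nu/2}=t^{\rho/2-\tau/2}$ and $\|S_t^\circ\|\lesssim t^{\rho/2}$. Replacing $S_t$ by $S_t^\circ$ and dropping the term $\mathcal O(t^{-2\tau})$ in (18) therefore cause negligible errors. The sum $\sum_t\varepsilon_t^\circ S_t^\circ$ has second moment $\mathcal O(\sum_{t\le T} t^{-\rho})=o(N)$, so it is negligible too.

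Put $X_t=H^{-1}S_t^\circ/n_t^\circ$ and $Y_t=X_t-X_{t+1}$. Summation by parts, with $s_0=s_T=0$, gives
$$N(\bar\theta^{\mathbf n}-\hat\theta_N)=(1-\beta)\sum_{t<T}s_tY_t+\text{a negligible term}.\tag{19}$$

*Step 2: the ellipsoid.* We follow the support-function proof of the law of large numbers for random sets [1]. Let $\mathcal Z$ be the set of sums $\sum_{t<T}s_tY_t$ with integers $|s_t|\le m_t$. Note that
$$\sum_{t<T}m_t^2\,\mathbb E\|Y_t\|^2=\mathcal O(T^{1+2\nu-\rho})=\mathcal O(Q^2/T).$$
A point of $\operatorname{conv}\mathcal Z$ has the form $\sum a_tY_t$ with real $|a_t|\le m_t$. Round each $a_t$ independently to $\pm m_t$, preserving its mean. The mean squared rounding error is at most $\sum m_t^2\|Y_t\|^2$. Hence $d_{\mathrm H}(\mathcal Z,\operatorname{conv}\mathcal Z)=o(Q)$ in $L^2$.

The support function of $Q^{-1}\operatorname{conv}\mathcal Z$ is
$$h_T(x)=Q^{-1}\sum_{t<T}m_t|\langle x,Y_t\rangle| .$$
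By the central limit theorem, $\sqrt{n_t^\circ}\,Y_t\Rightarrow\mathcal N(0,2V)$, with bounded second moments. Hence $\mathbb Eh_T(x)\to(2/\sqrt\pi)\|V^{1/2}x\|$. The sequence $(Y_t)$ is 1-dependent, so $\operatorname{Var}h_T(x)=\mathcal O(1/T)$.

The Lipschitz constant of $h_T$ is at most $Q^{-1}\sum m_t\|Y_t\|$, which is bounded in $L^2$. Using finite nets of the unit sphere, we obtain
$$\sup_{\|x\|=1}\Big|h_T(x)-\frac2{\sqrt\pi}\|V^{1/2}x\|\Big|\to0\quad\text{in }L^2 .$$
The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere [10]. Thus $Q^{-1}\mathcal Z\to(2/\sqrt\pi)V^{1/2}\mathbb B$ in Hausdorff distance, in $L^2$.

For $\beta<1$ we have $R_T\asymp Q/\sqrt N$, so (19) proves (8).

*Step 3: the case $\beta=1$.* Here $R_T=0$, so we need an error $o(\sqrt N)$ even when $Q$ is larger than $\sqrt N$. The weights $\gamma_t/n_t=C_\gamma t^{-\alpha}$ are nonincreasing and $\asymp N_t^{-\phi}$, uniformly over $\mathcal S_T$. The proofs of Lemmas 1 and 2 use only these two properties of $\eta_t$. They therefore apply with $\eta_t=C_\gamma t^{-\alpha}$, $\varepsilon_t=0$ and $b=\phi/2$. This gives the bound (3) over $\mathcal S_T$, which is $o(N^{-1/2})$. Both (8) and (9) follow.

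*Step 4: a non-anticipating rule for $\beta<1$.* Let $x$ be a unit eigenvector of $V$ for $\lambda=\lambda_{\max}(V)>0$. Let $X_t'$ be $X_t$ with its last $m_t$ summands deleted, and set
$$s_t=m_t\operatorname{sign}\langle x,X_t'\rangle\qquad(t<T).$$
This shift is known after $N_t^\circ-m_t$ observations, so the batching is non-anticipating. It is also independent of the centered vectors $X_t-X_t'$ and $X_{t+1}$. With $W\sim\mathcal N(0,V)$, the central limit theorem and uniform integrability give
$$\frac{\sqrt{n_t^\circ}}{m_t}\,\mathbb E[s_tY_t]\to\mathbb E\big[\operatorname{sign}\langle x,W\rangle\,W\big]=\sqrt{2\lambda/\pi}\;x .$$
The vectors $s_tY_t$ are 1-dependent, so $Q^{-1}\sum_{t<T}s_tY_t\to\sqrt{2\lambda/\pi}\,x$ in $L^2$. By (19),
$$\big\|\sqrt N(\bar\theta^{\mathbf n}-\hat\theta_N)-R_T\sqrt{\lambda/2}\;x\big\|_{L^2}=o(1+R_T).$$
Since $\sqrt N(\hat\theta_N-\theta^*)$ is centered with second moment $\Lambda$, this proves (9).

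Finally, if $\beta=1$ or $\nu<\rho-1/2$, then $R_T\to0$ and (8) gives uniform efficiency. Otherwise $\liminf R_T>0$, and (9) rules it out. ∎

## Appendix B. Technical propositions

We write $G_i$ and $\omega_i$ for the copies of $G$ and $\omega$ associated with $f_i$.

**Proposition 1.** *Under Assumptions 1 to 3, there is an event $\mathcal E_N$ of probability at least $1-N^{-10}$ on which the following bounds hold for all integer intervals $I\subset[1,N]$, all $\delta\ge1/N$, and all $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\delta$:*
$$\|Z_I(\theta)\|\lesssim\sqrt{|I|},\tag{20}$$
$$\|Z_I(\theta)-Z_I(\theta')\|\lesssim\sqrt{|I|\delta^{1+\kappa}}+\delta^\kappa,\tag{21}$$
$$\sum_{i\in I}\omega_i(\theta,\delta)\lesssim|I|\delta+\delta^\kappa.\tag{22}$$
*Moreover, for all $\theta\in\Theta$ and $\delta\ge0$,*
$$\mathbb E[\omega(\theta,\delta)^2]\lesssim\delta^{1+\kappa}+N^{-1}.\tag{23}$$

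*Proof.* Choose $\bar G=C\log N$ such that $\mathbb E[(1+G^2)\mathbf 1_{G>\bar G}]\le N^{-12}$. Since $\omega(\theta,\delta)\le G\min\{\delta^\kappa,2\}$, we have $\mathbb E\omega(\theta,\delta)^2\le\bar G\delta^\kappa C_\nabla\delta+4N^{-12}$. This is (23).

Suppose $Y_i$ is a fixed function of the $i$-th observation, with $\|Y_i\|\le\lambda G_i$ and $\mathbb E\|Y_i\|\le m$. Its truncation $Y_i\mathbf 1_{G_i\le\bar G}$ is bounded by $\lambda\bar G$ and has second moment at most $\lambda\bar Gm$. Truncation changes the mean by at most $\lambda N^{-12}$. Apply Bernstein's inequality [7] to each coordinate. For any fixed $k$, outside an event of probability $N^{-k}$ and provided $\max_{i\le N}G_i\le\bar G$, we get
$$\Big\|\sum_{i\in I}(Y_i-\mathbb EY_i)\Big\|\lesssim\sqrt{|I|\lambda m}+\lambda .$$

Take an $N^{-2}$-net of $\Theta$ with $\mathcal O(N^{2d})$ points. Take also the radii $2^jN^{-2}$, $j\ge0$, up to the first one exceeding the diameter of $\Theta$. We apply the last bound, for all intervals $I$ and all net points $x,x'$, to:

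- $Y_i=g_i(x)$, with $\lambda=1$ and $m=\mathbb EG$;
- $Y_i=g_i(x)-g_i(x')$, with $\lambda=\|x-x'\|^\kappa$ and $m=C_\nabla\|x-x'\|$;
- $Y_i=\omega_i(x,\delta)$ for each listed radius $\delta$, with $\lambda=\delta^\kappa$ and $m=C_\nabla\delta$.

There are polynomially many choices, so for $k$ large all the bounds hold together with probability at least $1-N^{-10}$. Since $\sqrt{|I|\delta^{1+\kappa}}\le|I|\delta+\delta^\kappa$, they give (20) to (22) on the net, including (22) at radius $N^{-2}$.

For general $\theta$, let $x$ be a nearest net point. Then
$$\|Z_I(\theta)-Z_I(x)\|\le\sum_{i\in I}\omega_i(x,N^{-2})+C_\nabla N^{-1}\lesssim N^{-\kappa}\le\min\{1,\delta^\kappa\}.$$
This extends (20) and (21) to all of $\Theta$. To extend (22), use $\omega_i(\theta,\delta)\le2\omega_i(x,2\delta)$ and monotonicity in the radius. ∎

**Proposition 2.** *On $\mathcal E_N$, the following holds for all $a\in[1/N,1]$, all integers $0\le k_0<\dots<k_p\le N$, and all $x_0,\dots,x_p\in\Theta$ satisfying $\|x_v-x_u\|\le a\sqrt{k_v-k_u}$ for $u<v$:*
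$$\Big\|\sum_{j=1}^pZ_{(k_{j-1},k_j]}(x_{j-1})-Z_{(k_0,k_p]}(x_0)\Big\|\lesssim a^{q}(k_p-k_0)+1 .$$

*Proof.* For $u\le v$ and real $L>0$, put
$$\Xi(u,v)=\sum_{j=u+1}^vZ_{(k_{j-1},k_j]}(x_{j-1})-Z_{(k_u,k_v]}(x_u),\qquad D(L)=\max_{0\le k_v-k_u\le L}\|\Xi(u,v)\| .$$
Let $\delta=a^q\in[1/N,1]$ and $\ell=\delta^{\kappa-1}\ge1$. These choices give
$$a\sqrt\ell=\delta,\qquad\ell\delta=\delta^\kappa=\sqrt{\ell\delta^{1+\kappa}}\le1 .$$
If $k_v-k_u\le\ell$, all points appearing in $\Xi(u,v)$ lie within $\delta$ of $x_u$. By (22) and the Lipschitz continuity of $\nabla F$, we get $D(\ell)\lesssim\ell\delta$.

Now let $m\ge1$ and $0<k_v-k_u\le2^m\ell$. Choose $w\in(u,v]$ with $k_{w-1}\le(k_u+k_v)/2\le k_w$. With $I=(k_{w-1},k_w]$ and $I'=(k_w,k_v]$,
$$\Xi(u,v)=\Xi(u,w-1)+\Xi(w,v)+\big[Z_I(x_{w-1})-Z_I(x_u)\big]+\big[Z_{I'}(x_w)-Z_{I'}(x_u)\big].$$
The first two terms each span at most $2^{m-1}\ell$ observations. By (21) with radius $2^{m/2}\delta$, each bracket has norm
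$$\lesssim\big(2^{m(3+\kappa)/4}+2^{m\kappa/2}\big)\ell\delta\le2^{m+1}\ell\delta .$$
Hence $D(2^m\ell)\le2D(2^{m-1}\ell)+K2^m\ell\delta$, where $K\lesssim1$ does not depend on $m$. By induction, $D(2^m\ell)\lesssim(m+1)2^m\ell\delta$.

Take the least $m\ge0$ with $2^m\ell\ge k_p-k_0$. Then $m=\mathcal O(\log N)$ and $2^m\ell\delta\le2(k_p-k_0)\delta+1$, which proves the claim. ∎

**Proposition 3.** *Suppose that, on an open convex neighborhood of $\Theta$, $f$ is almost surely convex and $\nabla F$ is Lipschitz. Let $g$ be a subgradient of $f$ with $\mathbb Eg=\nabla F$ on $\Theta$ and $\mathbb E\sup_\Theta\|g\|<\infty$. Then Assumption 3 holds.*

*Proof.* Since $\omega\le2\sup_\Theta\|g\|$, it suffices to treat $\delta$ below a fixed small constant. Fix $\theta\in\Theta$ and let $h(v)=f(\theta+v)-f(\theta)-\langle g(\theta),v\rangle$. This function is convex and nonnegative, and $\mathbb Eh(v)=\mathcal O(\|v\|^2)$ uniformly in $\theta$.

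Let $\|v\|\le\delta$ with $\theta+v\in\Theta$. The vector $z=g(\theta+v)-g(\theta)$ is a subgradient of $h$ at $v$. If $z\neq0$, it follows that $\delta\|z\|\le h(v+\delta z/\|z\|)$. The ball of radius $2\delta$ lies in the convex hull of the points $\pm2\sqrt d\,\delta e_j$, where $(e_j)$ is the standard basis. Therefore
$$\delta\,\omega(\theta,\delta)\le\sum_{j=1}^d\big[h(2\sqrt d\,\delta e_j)+h(-2\sqrt d\,\delta e_j)\big].$$
The right-hand side has expectation $\mathcal O(\delta^2)$. ∎
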